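# ON THE LIMITS OF STATE CONSTRAINTS IN OPTIMAL CONTROL OF THE MEMS EQUATION

Claude

*Autonomous unpublished manuscript*

We study optimal control of the singular MEMS equation under a state bound $M<1$, which Clason and Kaltenbacher analyzed in dimensions $n\le3$. For bounded targets and bounded domains satisfying an exterior density condition, we derive the optimality system in every dimension $n\ge3$, without assuming invertibility of the linearized equation. For quadratic cost, optimal controls are bounded if $n\le4$ or $M<1/3$. Neither threshold can be raised. For every $n\ge5$ and $M$ close to $1$, and for every $M>1/3$ and $n$ large, we construct a domain, smooth except for one conical point, and a smooth compactly supported target such that every globally optimal state is discontinuous at that point. For an $L^q$ control cost with $1<q<3/2$ and $M$ close to $1$, this already happens in three dimensions.

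## 1 INTRODUCTION

A pointwise state constraint can keep the solution of a singular equation away from the value at which the equation breaks down. Clason and Kaltenbacher [7] proposed this device and justified it in a setting where every admissible state is continuous. We ask how far their results extend without this property. It turns out that optimization can create a new singularity, although the state remains at a fixed distance from the singular value.

Consider the problem

$$
(\mathcal P)\qquad
\begin{cases}
\displaystyle\min_{y,u}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha q\|u\|_{L^q(\Omega)}^q\\[1mm]
-\Delta y=-\dfrac{\beta u}{(1+y)^2},\quad y|_{\partial\Omega}=0,\qquad -y\le M\ \text{ a.e. in }\Omega,
\end{cases}
$$

where $y$ is the deflection of an electrostatically actuated membrane. Throughout, $\alpha>0$, $\beta\ne0$, $0<M<1$, $1<q\le2$ and $y_d\in L^\infty(\Omega)$. The domain $\Omega\subset\mathbb R^n$, $n\ge3$, is bounded and satisfies, for some $c_\Omega>0$,

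$$|B_r(x)\setminus\Omega|\ge c_\Omega r^n\qquad\text{for all }x\notin\Omega,\ r>0.\tag{1.1}$$

For $q=2$ and $n\le3$, existence of minimizers and an optimality system are given in [7, Theorems 3.4 and 3.5]. The latter relies on injectivity of the linearized equation [7, (3.1)] and on embeddings which, as noted there, fail for $n\ge4$. We obtain the following.

- *Optimality conditions.* Every local minimizer satisfies the optimality system, with no assumption on the linearization (Theorem 2.5).
- *Bounded controls.* If $n\le2q$ or $M<1/3$, locally optimal controls are bounded and their states lie in $C_0(\Omega)$ (Theorem 2.6).
- *Counterexamples.* Let $n>2q$ and $M$ be close to $1$, or let $M>1/3$ and $n$ be large. Then there are a domain with one conical point and a target $y_d\in C_c^\infty(\Omega)$ for which $(\mathcal P)$ has no minimizer among continuous states (Theorem 3.5).

The threshold $1/3$ is the bound $\overline m$ on the states in the control-constrained approach of [7, Theorem 2.1]. Regularity in all dimensions is therefore lost as soon as the state constraint permits larger deflections than that bound.

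When the control enters a semilinear equation additively, Casas and Wachsmuth [5] showed that unconstrained $L^2$-optimal controls are bounded in every dimension. For state-constrained problems in dimensions two and three, improved regularity is due to Casas, Mateos and Vexler [4]. Singular linearizations under control constraints were recently treated by Vexler [13]. The known dimension thresholds for the MEMS equation itself (see [3]) concern touchdown of stable solutions, which is excluded here. We are not aware of earlier results on $(\mathcal P)$ for $n\ge2q$.

Our counterexample uses the homogenization of small holes of Cioranescu and Murat [6]. The use of Hardy's inequality in high dimensions is in the spirit of Brezis and Vázquez [2]. The positive results adapt hole filling [9], small-energy regularity as in Pacard [11], and Kato class arguments [1].

Section 2 contains the positive results and Section 3 the counterexamples. Functions on $\Omega$ are extended by zero, $\langle g\rangle_B$ is the mean of $g$ over $B$, and $q'=q/(q-1)$. We write $G$ for the Dirichlet Green operator of $\Omega$ and $Ng=|x|^{2-n}*g$, so that $|Gg|\le CN|g|$.

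For concentric balls $B_\rho\subset B_{\rho'}$ we set $R=B_{\rho'}\setminus\overline B_\rho$ and $\ell=\rho'-\rho$. *Standard cutoffs* are functions $\eta\in C_c^\infty(B_{\rho'})$ and $\zeta\in C_c^\infty(R)$ with values in $[0,1]$ such that $\eta=1$ on $B_\rho$, $\zeta=1$ on $\operatorname{supp}\nabla\eta$, and their $j$-th derivatives are $O(\ell^{-j})$. *Hole filling* [9, Lemma 6.1] is the following fact. If $Z\ge0$ is bounded and

$$Z(\rho)\le C_0\big(Z(\rho')-Z(\rho)\big)+C_1\ell^{-\nu}+C_2\qquad\text{for all }r_1\le\rho<\rho'\le r_2,$$

then $Z(r_1)\le C(C_0,\nu)\big(C_1(r_2-r_1)^{-\nu}+C_2\big)$.

## 2 BOUNDED OPTIMAL CONTROLS

### 2.1 STATE EQUATION

Put $v=-y$, $v_d=-y_d$ and $f=\beta u/(1+y)^2$. The state equation is understood as $v=Gf$, and $(\mathcal P)$ becomes

$$\min_{f\in L^q(\Omega),\ v=Gf\le M}I(f):=\int_\Omega a(v)|f|^q+\frac12\int_\Omega(v-v_d)^2,\qquad a(v)=\frac{\alpha}{q|\beta|^q}(1-v)^{2q}.$$

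Note that $a$ is decreasing and $a\ge a(M)>0$ on $(-\infty,M]$. A minimizing sequence is thus bounded in $L^q(\Omega)$. Since $G$ is compact on $L^q(\Omega)$ and the integrand is nonnegative, continuous and convex in $f$, a global minimizer exists. *Local minimizers* are required to have finite cost and are taken with respect to $\|f\|_{L^q}=\|\Delta y\|_{L^q}$. In the setting of [7], this is the notion used there.

We need three standard facts from linear theory; see [8, Chapter 8] and [12].

**(G1)** (Kato's inequality) If $g\in L^1(\Omega)$, $z=Gg$ and $c\ge0$, then $(z-c)^+\le G(g1_{\{z>c\}})$.

**(G2)** For $g\in L^1(\Omega)$, a bounded function $z$ equals $Gg$ if and only if $z\in H_0^1(\Omega)$ and $-\Delta z=g$. The equation can then be tested with bounded functions in $H_0^1(\Omega)$.

**(G3)** Due to (1.1), there are $C,\gamma_0>0$ with the following property. If $B=B_r(x)$ and $z\in H^1(B\cap\Omega)$ vanishes on $B\cap\partial\Omega$, then for $0<\theta\le\frac12$,

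$$\operatorname{osc}_{B_{\theta r}(x)}z\le C\theta^{\gamma_0}\big(\langle|z|^q\rangle_B^{1/q}+r^2\|\Delta z\|_{L^\infty(B\cap\Omega)}\big).$$

### 2.2 CONTROL PROBLEM

In this subsection, $f$ is a local minimizer, $v=Gf$, and

$$P=q\,a(v)|f|^{q-2}f,\qquad V=\frac{2f}{1-v},\qquad\text{so that}\qquad VP=-a'(v)|f|^q\ge0.$$

We first bound the control from one side.

**Lemma 2.1.** *We have $P\ge-G[(M-v_d)^+]$. In particular, $f^-$, $v$ and $G|f|$ are bounded.*

*Proof.* Let $g=(M-v_d)^+$, $S=\{P<-Gg\}$, $h=f^-1_S$ and $F=f+th$ with $0<t<1$. We restore feasibility by the bounded penalization of Lewy and Stampacchia [10, Chapter IV]. Schauder's theorem gives a solution of

$$z_\varepsilon=G(F-\chi_\varepsilon F^+),\qquad\chi_\varepsilon=\min\{1,(z_\varepsilon-M)^+/\varepsilon\}.$$

Applying (G1) to $z_\varepsilon$ and to $v-z_\varepsilon$ yields $v\le z_\varepsilon\le M+\varepsilon$. Let $\chi$ be a weak-$*$ limit point of $\chi_\varepsilon$ as $\varepsilon\to0$, and put $\tilde f=F-\chi F^+$. Then

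$$|\tilde f|\le|F|\le|f|,\qquad v\le G\tilde f\le\min\{M,v+tGh\}.$$

As $t\to0$, these bounds imply $\tilde f\to f$ in $L^q$, first weakly and then strongly. Since $a$ is decreasing, we have for small $t$

$$0\le I(\tilde f)-I(f)\le\big((1-t)^q-1\big)\int_Sa(v)|f|^q+t\int_\Omega g\,Gh.$$

Dividing by $t$ and letting $t\to0$ gives $\int_Sh(P+Gg)\ge0$. The integrand is negative on $S$, so $|S|=0$. Finally, $-Gf^-\le v\le M$ and $G|f|=v+2Gf^-$. □

**Lemma 2.2.** *There is a finite measure $\mu\ge0$ on $\Omega$ such that*

$$P=G(VP-v+v_d)-G\mu.\tag{2.1}$$

*It vanishes on every open set on which $\operatorname{ess\,sup}v<M$. Moreover,*

$$|f|^{q-1}\le C\big(1+N(|f|^q)\big).\tag{2.2}$$

*Proof.* Let $\Lambda=G(VP-v+v_d)-P$. For bounded $h$, the derivative of $t\mapsto I(f-th)$ at $0$ is $\int h\Lambda$. If $Gh\ge0$, then $f-th$ is feasible for $t>0$, so $\int h\Lambda\ge0$. Taking $h\ge0$ shows $\Lambda\ge0$, which together with Lemma 2.1 gives (2.2). Taking $h=-\Delta\varphi$ with $0\le\varphi\in C_c^\infty(\Omega)$ shows that $\mu:=-\Delta\Lambda$ is a nonnegative measure. On open sets as in the statement, both signs of $\varphi$ are allowed, so $\mu$ vanishes there.

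By Lemma 2.1, $0\le\Lambda\le G(VP+C)$. A nonnegative superharmonic function dominated by a potential is a potential, so $\Lambda=G\mu$. Let $z_j\in H_0^1(\Omega)$ solve $-\Delta z_j=j(1-z_j)$. Then $0\le z_j\le1$ and $z_j\to1$ pointwise in $\Omega$. Integrating $G\mu\le G(VP+C)$ against $j(1-z_j)$ and letting $j\to\infty$ gives $\mu(\Omega)\le\int_\Omega(VP+C)<\infty$. □

We next estimate $f$ by the mean oscillation

$$\Psi(x,r)=\big\langle|v-\langle v\rangle_{B_r(x)}|^q\big\rangle_{B_r(x)}^{1/q}.$$

For $B=B_r(x)$, let $c_B=\langle v\rangle_B$ if $B\subset\Omega$, and $c_B=0$ otherwise. In the second case, $v$ vanishes on a fixed fraction of $B_{2r}(x)$ by (1.1). In both cases, therefore,

$$\langle|v-c_B|^q\rangle_B^{1/q}\le C\Psi(x,2r).\tag{2.3}$$

**Lemma 2.3.** *For all $x\in\overline\Omega$ and $r>0$,*

$$\langle|f|^q\rangle_{B_r(x)}^{1/q}\le Cr^{-2}\Psi(x,4r)+C.\tag{2.4}$$

*For a global minimizer, the left hand side is also at most $C(r^{-2}+1)$, where $C$ depends only on $n,q,\alpha,\beta,M$ and bounds for $|v|$ and $|v_d|$.*

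*Proof.* Let $r\le\rho<\rho'\le2r$, let $\eta,\zeta$ be standard cutoffs centered at $x$, and let $z=v-c$ with $c=c_{B_{2r}(x)}$ or $c=0$. The state $v-\eta z$ is feasible, with right hand side

$$\tilde f=(1-\eta)f+2\nabla\eta\cdot\nabla z+z\Delta\eta.$$

We claim that, for $r$ below some $r_0>0$,

$$\int_{B_{\rho'}}|f|^q\le C\int_{B_{\rho'}}|\tilde f|^q+Cr^n.\tag{2.5}$$

This is trivial if $\tilde f$ has the larger norm in $L^q(B_{\rho'})$. Otherwise $\|\tilde f-f\|_{L^q}\le2\|f\|_{L^q(B_{2r})}$ is small, and (2.5) follows from $I(f)\le I(\tilde f)$. For global minimizers, no restriction on $r$ is needed.

Now test $-\Delta z=f$ with $\zeta^2(\varepsilon+z^2)^{(q-2)/2}z$ and let $\varepsilon\to0$. This gives

$$\int_{\{z\ne0\}}\zeta^2|z|^{q-2}|\nabla z|^2\le C\int_R\big(|f||z|^{q-1}+\ell^{-2}|z|^q\big).$$

Since $q\le2$, Hölder's inequality yields

$$\|\zeta\nabla z\|_{L^q}^2\le C\|z\|_{L^q(R)}\|f\|_{L^q(R)}+C\ell^{-2}\|z\|_{L^q(R)}^2.$$

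Inserting this in (2.5), we obtain

$$\int_{B_\rho}|f|^q\le C\int_R|f|^q+C\ell^{-2q}\int_{B_{2r}}|z|^q+Cr^n.$$

Hole filling and (2.3) give (2.4) for $r\le r_0$. For $r>r_0$ it holds after enlarging $C$. The choice $c=0$ gives the second assertion. □

**Lemma 2.4.** *Let $x_0\in\overline\Omega$. If $\Psi(x_0,r)\to0$ as $r\to0$, then $f$ is bounded near $x_0$. This hypothesis holds if $x_0\in\Omega$, and also if $f\in L^{n/2}(\Omega)$.*

*Proof.* Fix $s$ and $\gamma$ with

$$\max\{\tfrac1q,\tfrac2n\}<\tfrac1s<\min\{1,\tfrac1q+\tfrac2n\},\qquad0<\gamma<\min\{\gamma_0,2-\tfrac2q\}.$$

Let $x\in\overline\Omega$, let $S\subset B=B_r(x)$ be measurable, and let $z$ be the Green potential of $f1_S$ in $B\cap\Omega$. It is bounded by Lemma 2.1. Young's convolution inequality gives $\langle|z|^q\rangle_B^{1/q}\le Cr^2\langle|f1_S|^s\rangle_B^{1/s}$. Applying (G3) to $v-c_B-z$, we find

$$\Psi(x,\theta r)\le C\theta^{\gamma_0}\big(\Psi(x,2r)+r^2\|f\|_{L^\infty(B\setminus S)}\big)+C\theta^{-n/q}r^2\langle|f1_S|^s\rangle_B^{1/s}.\tag{2.6}$$

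*Step 1: decay.* Suppose that $H\ge1$, $\varepsilon:=Hr^\gamma\le1$, and $\Psi(x,\rho)\le H\rho^\gamma$ for all $\rho\ge r$. Put $T=(\varepsilon r^{-2})^{q-1}\ge1$. We sum (2.4) over the dyadic shells that meet $\Omega$ and use $\gamma q<2q-2$. This gives

$$N(|f|^q1_{\mathbb R^n\setminus B_{2r}(x)})\le C\varepsilon T\ \text{ on }B,\qquad\big\langle N(|f|^q1_{B_{2r}(x)})\big\rangle_B\le C\varepsilon T.$$

Let $S\subset B$ be the set where the second potential exceeds $T$. Then $|S|\le C\varepsilon|B|$, and $|f|\le C\varepsilon r^{-2}$ on $B\setminus S$ by (2.2). From (2.6), (2.4) and Hölder's inequality,

$$\Psi(x,\theta r)\le C\big(\theta^{\gamma_0}+\theta^{-n/q}\varepsilon^{1/s-1/q}\big)\varepsilon.$$

We fix first $\theta$ and then $\varepsilon_0\le1$, independently of $H$, such that the right hand side is less than $\theta^\gamma\varepsilon=H(\theta r)^\gamma$ whenever $\varepsilon\le\varepsilon_0$.

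*Step 2: iteration.* Define $\rho_H$ by $H\rho_H^\gamma=\theta^\gamma\varepsilon_0$. Since $\Psi$ is bounded and $\Psi(x_0,r)\to0$, we can choose $H$ so large that

$$\Psi(x,\rho)<H\rho^\gamma\qquad\text{for all }\rho\ge\rho_H$$

holds at $x=x_0$, and by continuity for $x\in\overline\Omega$ near $x_0$. It then holds for all $\rho>0$, since Step 1 rules out a largest radius $\theta r$ with equality. By (2.4), $\langle|f|\rangle_{B_\rho(x)}\le C\rho^{\gamma-2}$ for these $x$ and $\rho\le1$. Hence $\sup_\Omega N(|f|1_B)\le C\rho^\gamma$ for small balls $B=B_\rho(x_0)$.

*Step 3: boundedness.* Let $U=N(|f|^q)$, which is finite a.e. The inequality

$$|x-x'|^{2-n}|x'-x''|^{2-n}\le2^{n-2}|x-x''|^{2-n}\big(|x-x'|^{2-n}+|x'-x''|^{2-n}\big)$$

gives $N(|f|1_BU)\le C\rho^\gamma U$ in $\Omega$. Since $|f|^q\le C|f|(1+U)$ by (2.2), we obtain for small $\rho$

$$U\le N(|f|^q1_{\mathbb R^n\setminus B})+C+\tfrac12U.$$

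Thus $U$, and with it $f$, is bounded on $\Omega\cap B_{\rho/2}(x_0)$.

*Step 4: the hypothesis.* By Lemma 2.1, $v-C|x|^2$ is bounded and superharmonic in $\Omega$. Lower semicontinuity and the mean value inequality make every $x_0\in\Omega$ a Lebesgue point, so $\Psi(x_0,r)\to0$. If $f\in L^{n/2}(\Omega)$, take $S=B$ in (2.6). The last term tends to zero with $r$, so $\limsup_{r\to0}\Psi(x_0,r)\le C\theta^{\gamma_0}\limsup_{r\to0}\Psi(x_0,r)$. For small $\theta$, this forces the limit to be zero. □

**Theorem 2.5.** *Let $(u^*,y^*)$ be a local minimizer of $(\mathcal P)$. Then $u^*\in L^\infty_{\mathrm{loc}}(\Omega)$ and $y^*\in C^1(\Omega)\cap L^\infty(\Omega)$. There exist a finite measure $\mu^*\le0$, concentrated on $\{y^*=-M\}$, and $p^*\in\bigcap_{1\le s<n/(n-1)}W_0^{1,s}(\Omega)$ such that*

$$
\begin{cases}
-\Delta p^*-\dfrac{2\beta u^*}{(1+y^*)^3}p^*=-(y^*-y_d)-\mu^*,\\[2mm]
\alpha|u^*|^{q-2}u^*+\dfrac{\beta}{(1+y^*)^2}p^*=0.
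\end{cases}
$$

*Proof.* Interior regularity follows from Lemma 2.4. Set $p^*=-P$ and $\mu^*=-\mu$ in Lemma 2.2. Green potentials of finite measures have the stated Sobolev regularity [12]. □

For $q=2$, this is the system of [7, Theorem 3.5], with the sign in the second equation corrected.

**Theorem 2.6.** *For a local minimizer of $(\mathcal P)$, the properties $u^*\in L^{n/2}(\Omega)$, $u^*\in L^\infty(\Omega)$ and $y^*\in C_0(\Omega)$ are equivalent. They hold if $n\le2q$ or if $M<1/3$.*

*Proof.* The functions $|u^*|$ and $|f|$ are comparable. By Lemma 2.4 and compactness of $\overline\Omega$, the first and the third property each imply the second. The second implies the first, and by (G3) the third. If $n\le2q$, the first property is automatic.

Let $M<1/3$ and $E=\{f>j\}$ with $j>0$. On $E$ we have

$$G(f1_E)\le v+Gf^-\le M+C\|G1\|_{L^\infty(E)},$$

and by (G1) the resulting bound on $G(f1_E)$ holds in all of $\Omega$. Since $f\in L^\infty_{\mathrm{loc}}(\Omega)$ and $G1\in C_0(\Omega)$, this bound tends to $M$ as $j\to\infty$. Because $2M/(1-M)<1$, we can fix $j$ such that the positive operator $\mathcal Tz=G(1_EVz)$ satisfies $\vartheta:=\|\mathcal T1\|_{L^\infty}<1$.

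By (2.1), $0<P\le C+\mathcal TP$ on $E$. Hence $P\le C/(1-\vartheta)+\mathcal T^iP$ on $E$ for every $i$. The symmetry of $G$ gives $\int_EV\,\mathcal T^iP\le\vartheta^i\int_EVP\to0$. Thus $P$ is bounded on $E$, and $f$ is bounded. □

## 3 UNBOUNDED OPTIMAL CONTROLS

From now on, $n>2q$, $\delta=1-M$, and balls are centered at the origin. Division by $a(M)$ turns the cost into

$$\int_\Omega b(M-v)|f|^q+\frac\tau2\int_\Omega(v-v_d)^2,\qquad b(\phi)=\Big(1+\frac\phi\delta\Big)^{2q},\quad\tau=\frac1{a(M)}.\tag{3.1}$$

Passing from $v$ to $v(r\,\cdot)$ replaces $\Omega$ by $\Omega/r$ and $\tau$ by $\tau r^{2q}$. For given $\alpha$ and $\beta$, we may therefore choose $\tau$ freely and dilate the domain afterwards.

### 3.1 STATE EQUATION

We construct cones on which the Dirichlet Laplacian approximates

$$A=-\Delta+\lambda|x|^{-2},\qquad\lambda>0.$$

For this operator, the constant state $v=M$ requires the control $\beta u=\lambda M(1-M)^2|x|^{-2}$. This expression decreases in $M$ for $M>1/3$, which suggests that releasing the membrane from the constraint can increase the cost.

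**Lemma 3.1.** *For every $\lambda>0$, there are open cones $\mathcal C_k$ over smooth connected proper subdomains $D_k$ of the unit sphere $\mathbb S$, and $0$-homogeneous functions $\omega_k$, bounded in $H^1_{\mathrm{loc}}(\mathbb R^n)$, such that*

$$0\le\omega_k\le1,\qquad\{\omega_k>0\}=\mathcal C_k,\qquad-\Delta\omega_k=\lambda|x|^{-2}\text{ in }\mathcal C_k,\qquad\omega_k\to1\text{ in }L^1_{\mathrm{loc}}.$$

*Furthermore, let $z_k$ be bounded in $H^1(B_1)\cap L^\infty(B_1)$, vanish outside $\mathcal C_k$, and converge a.e. to $z$. If $-\Delta z_k=g_k$ in $\mathcal C_k\cap B_1$ with $g_k$ bounded in $L^q(B_1)$, then $g_k\rightharpoonup Az$ in $L^q(B_1)$.*

*Proof.* Let $\Gamma(\cdot,\theta)$ be the solution of $-\Delta_{\mathbb S}\Gamma=|\mathbb S|\delta_\theta-1$ with mean zero. For an equidistributed sequence $(\theta_j)$ in $\mathbb S$, put $\Gamma_k=\frac1k\sum_{j\le k}\Gamma(\cdot,\theta_j)$. The corresponding averages of the continuous kernel $\min\{\Gamma,T\}$ converge uniformly to its mean, which tends to zero as $T\to\infty$. Since $\Gamma_k$ has mean zero, it follows that $\min\Gamma_k\to0$ and $\Gamma_k\to0$ in $L^1(\mathbb S)$.

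By Sard's theorem, there are regular values $c_k\to1$ of $\lambda\Gamma_k$ with $c_k\le1+\lambda\min\Gamma_k$. The functions $w_k=(c_k-\lambda\Gamma_k)^+$ take values in $[0,1]$ and tend to $1$ in $L^1(\mathbb S)$. They satisfy $-\Delta_{\mathbb S}w_k=\lambda$ on the smooth set $\{w_k>0\}$, so $\int_{\mathbb S}|\nabla w_k|^2\le\lambda|\mathbb S|$.

Let $D_k$ be a component of $\{w_k>0\}$ of largest measure. Then $|\mathbb S\setminus D_k|\to0$. Otherwise, along a subsequence, some union $E_k$ of components would have measure bounded away from $0$ and $|\mathbb S|$. A limit point of $w_k1_{E_k}$ would then be a nonconstant characteristic function in $H^1(\mathbb S)$, which is impossible. Let $\omega_k$ be the $0$-homogeneous extension of $w_k1_{D_k}$. It is bounded in $H^1_{\mathrm{loc}}$ because $n\ge3$.

For $\varphi\in C_c^\infty(B_1)$, test the equation for $z_k$ with $\varphi\omega_k$ and that for $\omega_k$ with $\varphi z_k$. This gives

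$$\int g_k\varphi\omega_k=\int z_k\big(\lambda|x|^{-2}\varphi-2\nabla\varphi\cdot\nabla\omega_k-\omega_k\Delta\varphi\big).$$

Since $\nabla\omega_k\rightharpoonup0$ in $L^2(B_1)$, the right hand side tends to $\int zA\varphi$. Since $\omega_k\to1$ in $L^{q'}(B_1)$, the claim follows. □

### 3.2 LIMIT PROBLEM

Let $f_0=\lambda M|x|^{-2}$, $p_0=qf_0^{q-1}$ and $dm=f_0^q\,dx$. Because $n>2q$, we have $f_0\in L^q_{\mathrm{loc}}$, $p_0\in L^{q'}_{\mathrm{loc}}$ and, in the sense of distributions on $\mathbb R^n$,

$$Ap_0=Kf_0^q,\qquad K=\frac qM\Big(1+\frac{(2q-2)(n-2q)}\lambda\Big).\tag{3.2}$$

We expand the control cost around $v=M$, $f=f_0$. With $\phi=M-v\ge0$ and $t=f/f_0$,

$$b(\phi)|f|^q=f_0^q+p_0(f-f_0)+d(\phi,t)f_0^q,\tag{3.3}$$

where

$$d(\phi,t)=(b(\phi)-1)|t|^q+W(t-1),\qquad W(\xi)=|1+\xi|^q-1-q\xi.$$

The function $d$ is nonnegative and convex in $t$. Moreover, $W(\xi)$ is comparable to $\min\{\xi^2,|\xi|^q\}$, and $|t|^q+W(t-1)$ is bounded away from zero. Together with Young's inequality, this gives

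$$\min\{1,\phi/\delta\}\le C_q\,d(\phi,t),\qquad b(\phi)|t|^q\le2d(\phi,t)+C_q,\tag{3.4}$$

$$L\phi|\xi|\le W(\xi)+C_qL^{q'}\phi^2\qquad\text{for }L\ge1,\ 0\le\phi\le2,\tag{3.5}$$

where $C_q$ depends only on $q$. With a constant depending also on $\delta$,

$$C^{-1}d(\phi,t)\le\phi+W(t-1)\le C\,d(\phi,t)\qquad\text{for }0\le\phi\le2.\tag{3.6}$$

We call $(M,\lambda)$ *stable* if there are $\kappa\in(0,1)$ and $\sigma>0$ such that

$$K\int\phi\,dm\le\kappa\int d(\phi,t)\,dm,\qquad t:=1-\frac{A\phi}{f_0},\tag{3.7}$$

for every $\phi\in W^{2,q}(\mathbb R^n)$ with compact support in $B_1$ that satisfies

$$0\le\phi\le M,\qquad t\ge0\text{ in }B_{1/2},\qquad\phi\le\sigma\text{ outside }B_{1/4}.\tag{3.8}$$

We verify this property in two regimes.

**Lemma 3.2.** *For every $n>2q$, the pair $(M,1)$ is stable if $M$ is sufficiently close to $1$.*

*Proof.* Fix $0\le\varphi\in C_c^\infty(B_2\setminus\overline B_1)$, $\varphi\ne0$. Let $\sigma>0$ satisfy $\sigma\|A\varphi\|_{L^1}<\int|x|^{-2}\varphi$. Given $\phi$ as in (3.8), let $r\in[0,\frac14]$ be the smallest radius such that $\phi\le\sigma$ a.e. outside $B_r$. We claim that, if $\delta$ is small enough depending on $\sigma$, $n$ and $q$,

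$$m(B_r)\le\sigma\int_{B_{2r}}d(\phi,t)\,dm.\tag{3.9}$$

Suppose not. After scaling to $r=1$, we obtain $\delta_j\to0$ and functions $\phi_j$ violating (3.9), with

$$f_j:=\Delta\phi_j+|x|^{-2}(1-\delta_j-\phi_j)\ge0\qquad\text{in }B_2.$$

By (3.4), $\|f_j\|_{L^q(B_2)}\le C$ and $\|\phi_j^2f_j\|_{L^q(B_2)}\le C\delta_j^2$. A subsequence of $\phi_j$ thus converges a.e. and weakly in $W^{2,q}_{\mathrm{loc}}(B_2)$ to some $\bar\phi$ with $0\le\bar\phi\le1$. The weak limit of $f_j$ vanishes on $\{\bar\phi>0\}$. Since $\Delta\bar\phi=0$ a.e. on $\{\bar\phi=0\}$, we have

$$-\Delta\bar\phi=|x|^{-2}(1-\bar\phi)1_{\{\bar\phi>0\}}\ge0.$$

By the strong minimum principle, either $\bar\phi\equiv0$ or $\bar\phi>0$ in $B_2$.

In the first case, $\Delta\phi_j\ge-|x|^{-2}$ and the mean value inequality imply $\phi_j\to0$ in $L^\infty_{\mathrm{loc}}(B_2\setminus\{0\})$. This contradicts the minimality of the radius $r=1$. In the second case, $A(1-\bar\phi)=0$, so

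$$\int|x|^{-2}\varphi=\int\bar\phi\,A\varphi\le\sigma\|A\varphi\|_{L^1},$$

contrary to the choice of $\sigma$. This proves (3.9).

If also $\delta\le\sigma$, then $\phi\le\sigma\min\{1,\phi/\delta\}\le C_q\sigma\,d(\phi,t)$ outside $B_r$. Inside $B_r$ we use $\phi\le1$ and (3.9). Together,

$$\int\phi\,dm\le(C_q+1)\sigma\int d(\phi,t)\,dm.$$

Since $K$ is bounded for $M\ge\frac12$, (3.7) follows by choosing first $\sigma$ and then $\delta$ small. □

**Lemma 3.3.** *For every $M>1/3$ and all sufficiently large $n$, there is a $\lambda>0$ such that $(M,\lambda)$ is stable.*

*Proof.* Since $|x|^{2-2q}$ is superharmonic, the weighted Hardy inequality gives, for $\phi\in C_c^\infty(\mathbb R^n)$,

$$\int|x|^{2-2q}\phi\,(-\Delta\phi)\ge\int|x|^{2-2q}|\nabla\phi|^2\ge\frac{(n-2q)^2}4\int|x|^{-2q}\phi^2.\tag{3.10}$$

By mollification, the inequality between the outer terms extends to bounded $\phi\in W^{2,q}$ with compact support. As $A\phi=f_0(1-t)$, it follows that

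$$\int\phi^2\,dm\le\frac{4\lambda M}{(n-2q)^2}\int\phi\,|1-t|\,dm.$$

Choose

$$L=\frac{4q^2}\delta,\qquad\lambda=\frac{(n-2q)^2}{8MC_qL^{q'-1}}.$$

Integrating (3.5) with $\xi=t-1$ and absorbing the last term gives $\frac L2\int\phi|1-t|\,dm\le\int W(t-1)\,dm$. On the other hand, $b(\phi)-1\ge2q\phi/\delta$ and $|t|^q\ge1-q|1-t|$, so

$$d(\phi,t)\ge\frac{2q}\delta\phi-\frac L2\phi\,|1-t|+W(t-1).$$

Hence (3.7) holds with $\kappa=K\delta/(2q)$. Since $\lambda$ grows quadratically in $n$, (3.2) shows that $\kappa\to(1-M)/(2M)$ as $n\to\infty$. This limit is less than $1$ precisely when $M>1/3$. □

### 3.3 CONTROL PROBLEM

The key step is that closeness to the constraint passes from one scale to the next.

**Lemma 3.4.** *Let $(M,\lambda)$ be stable. There is an $\varepsilon_0>0$, depending only on $n,q,M,\lambda$, with the following property. For $k$ in an infinite subset of $\mathbb N$, let $(f_k,v_k)$ be a global minimizer of (3.1) on a domain that coincides with $\mathcal C_k$ in $B_1$, with weight $\tau_k$ and target $0\le v_{d,k}\le M$. Assume that $\tau_k$ and $\|f_k\|_{L^q(B_2)}$ are bounded, and that*

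$$\tau_k\int_{\mathcal C_k\cap B_1}(M-v_{d,k})+\|f_k^-\|_{L^\infty}+\|v_k^-\|_{L^\infty}\to0.\tag{3.11}$$

*If $\langle M-v_k\rangle_{B_1}\le\varepsilon\le\varepsilon_0$ for all $k$, then $\limsup_k\langle M-v_k\rangle_{B_{1/2}}\le\varepsilon/2$.*

*Proof.* We may pass to subsequences freely. The constants $C$ below depend only on $n,q,M,\lambda$.

*Step 1: the limit.* Testing the state equation shows that $v_k$ is bounded in $H^1(B_1)$. We can therefore assume $v_k\to v$ a.e. and $f_k\rightharpoonup f$ in $L^q(B_1)$, where $0\le v\le M$ and $f\ge0$. Lemma 3.1 gives $Av=f$. Thus $\phi:=M-v$ belongs to $W^{2,q}_{\mathrm{loc}}(B_1)$ and satisfies $\Delta\phi\ge-f_0$. The mean value inequality on balls of radius $\varepsilon^{1/(n+2)}$ gives, for small $\varepsilon_0$,

$$\phi\le C\varepsilon^{2/(n+2)}\le\sigma\qquad\text{in }B_{3/4}\setminus B_{1/4}.\tag{3.12}$$

Put $t_k=f_k/f_0$, $t=f/f_0$ and $d_k=d(M-v_k,t_k)$. By Helly's theorem, we can assume that $Z(\rho)=\lim_k\int_{B_\rho}d_k\,dm$ exists for all $\rho\le1$. The function $Z$ is bounded.

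Fix $\frac12\le\rho<\rho'\le\frac34$ and standard cutoffs $\eta,\zeta$. By lower semicontinuity,

$$\int_{B_\rho}d(\phi,t)\,dm\le Z(\rho),\qquad\int_Rd(\phi,t)\,dm\le Z(\rho')-Z(\rho).\tag{3.13}$$

We abbreviate

$$\mathcal E=Z(\rho')-Z(\rho)+\ell^{-2q'}\int_{B_{3/4}\setminus B_{1/2}}\phi^2\,dx.$$

*Step 2: a competitor.* Let $\phi_k=M\omega_k-v_k$, which tends to $\phi$ in $L^2(B_1)$. The state

$$\tilde v_k=v_k+\eta\phi_k=(1-\eta)v_k+\eta M\omega_k$$

is feasible. In $\mathcal C_k\cap B_1$, its right hand side is

$$\tilde f_k=(1-\eta)f_k+\eta f_0-e_k,\qquad e_k=2\nabla\eta\cdot\nabla\phi_k+\phi_k\Delta\eta.$$

Test $\Delta\phi_k=f_0(t_k-1)$, which holds in $\mathcal C_k\cap B_1$, with $\zeta^2\phi_k$. Using (3.5) with $L=\ell^{-2}$, we get

$$\int e_k^2\le C\ell^{-2}\int_R|\phi_k||t_k-1|+C\ell^{-4}\int_R\phi_k^2\le C\int_Rd_k\,dm+C\ell^{-2q'}\int_R\phi_k^2.$$

Hence $\limsup_k\int e_k^2\le C\mathcal E$. The weak limit $e=2\nabla\eta\cdot\nabla\phi+\phi\Delta\eta$ of $e_k$ also satisfies $\int e^2\le C\mathcal E$.

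Let $\tilde d_k=d(M-\tilde v_k,\tilde f_k/f_0)$. We use (3.6) and the bound $W(c\xi+\xi')\le CW(\xi)+C\xi'^2$ for $0\le c\le1$. They yield

$$\tilde d_k\le C(1-\omega_k)+C1_R(d_k+e_k^2)\qquad\text{in }B_{\rho'}.$$

Consequently, $\limsup_k\int_{B_{\rho'}}\tilde d_k\,dm\le C\mathcal E$.

*Step 3: comparison.* By convexity, replacing $v_k$ with $\tilde v_k$ increases the tracking term by at most $\frac{\tau_k}2\int\eta(M\omega_k-v_{d,k})^2$. This tends to zero by (3.11). Lemma 3.1 gives $\tilde f_k-f_k\rightharpoonup A(\eta\phi)$ in $L^q(B_1)$. Minimality and (3.3) therefore imply

$$Z(\rho')\le C\mathcal E+\int p_0A(\eta\phi)\,dx=C\mathcal E+K\int\eta\phi\,dm,$$

where the equality follows from (3.2) by mollifying $\eta\phi$.

We have $1-A(\eta\phi)/f_0=1+\eta(t-1)+e/f_0$, which equals $t\ge0$ in $B_\rho$. By (3.12), $\eta\phi$ thus satisfies (3.8). We apply (3.7), estimate the integrand on $R$ as in Step 2, and use (3.13) to obtain

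$$K\int\eta\phi\,dm\le\kappa Z(\rho)+C\mathcal E.$$

Since $Z(\rho)\le Z(\rho')$ and $\kappa<1$, it follows that $Z(\rho)\le C\mathcal E$. Now (3.6), (3.13), hole filling and (3.12) give

$$\langle\phi\rangle_{B_{1/2}}\le CZ(\tfrac12)\le C\int_{B_{3/4}\setminus B_{1/2}}\phi^2\le C\varepsilon^{1+2/(n+2)}.$$

This is at most $\varepsilon/2$ if $\varepsilon_0$ is small. □

**Theorem 3.5.** *Let $1<q\le2$, $\alpha>0$ and $\beta\ne0$. Assume that either*

*(a) $n>2q$ and $M<1$ is sufficiently close to $1$, depending on $n$ and $q$; or*

*(b) $1/3<M<1$ and $n$ is sufficiently large, depending on $M$ and $q$.*

*Then for every $\varepsilon'\in(0,M)$ there are a bounded domain $\Omega\subset\mathbb R^n$ satisfying (1.1), with smooth boundary except for a conical point at $0$, and a target $y_d\in C_c^\infty(\Omega)$ with $-M\le y_d\le0$, such that every global minimizer of $(\mathcal P)$ satisfies*

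$$\langle y^*\rangle_{B_r}\le-M+\varepsilon'\qquad\text{for all sufficiently small }r>0.\tag{3.14}$$

*In particular, $y^*$ is discontinuous at $0$ and $u^*\notin L^{n/2}(\Omega)$. If $(\mathcal P)$ is restricted to states in $C_0(\Omega)$, or to controls in $L^\infty(\Omega)$, its infimum is not attained.*

*Proof.* By Lemma 3.2 or 3.3, there is a $\lambda$ such that $(M,\lambda)$ is stable. Let $\varepsilon=\min\{\varepsilon_0,2^{-n}\varepsilon'\}$.

*Step 1: the data.* Choose $r_1>1$ with $|B_{r_1}\setminus B_1|\le\varepsilon^2|B_1|/4$. Let $\psi$ be a smooth radial function that vanishes on $B_1$, has positive radial derivative outside $\overline B_1$, and equals $1$ on $\partial B_{r_1}$. Define

$$\Omega_k=\{x\ne0:\omega_k(x)>\psi(x)\}\subset B_{r_1}.$$

This set is connected and coincides with $\mathcal C_k$ in $B_1$. Away from $0$, its boundary is locally a regular level set of $\lambda\Gamma_k(x/|x|)+\psi(x)$, and hence smooth. Condition (1.1) follows from this and the conical structure near $0$.

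Choose $v_{d,k}\in C_c^\infty(\Omega_k)$ with $0\le v_{d,k}\le M$ and $\int_{\Omega_k}(M-v_{d,k})\le1/k$. For a weight $\tau$ to be fixed next, let $(f_k,v_k)$ be any global minimizer of (3.1) on $\Omega_k$.

*Step 2: the first scale.* The state $M(\omega_k-\psi)$ is feasible on $\Omega_k$. Its right hand side $f_0+M\Delta\psi$ is bounded in $L^q$ independently of $k$. Comparison with this state gives

$$\int_{\Omega_k}(v_k-v_{d,k})^2\le\frac C\tau+\frac{\varepsilon^2}4|B_1|+o(1),$$

with $C$ independent of $k$ and $\tau$. Fix $\tau$ such that $C/\tau\le\varepsilon^2|B_1|/4$. Since $|B_1\setminus\Omega_k|\to0$, we obtain $\langle M-v_k\rangle_{B_1}\le\varepsilon$ for all large $k$.

*Step 3: all scales.* We claim that for large $k$, every minimizer satisfies

$$\langle M-v_k\rangle_{B_{2^{-j}}}\le\varepsilon\qquad\text{for all integers }j\ge0.\tag{3.15}$$

Otherwise, for infinitely many $k$, there are a minimizer and a radius $r_k\le1$ with

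$$\langle M-v_k\rangle_{B_{r_k}}\le\varepsilon<\langle M-v_k\rangle_{B_{r_k/2}}.$$

We check the hypotheses of Lemma 3.4 for the rescaled states $v_k(r_k\,\cdot)$. Their weights $\tau_k=\tau r_k^{2q}$ are bounded. Their right hand sides are bounded in $L^q(B_2)$ by the second part of Lemma 2.3. The first term in (3.11) is at most

$$Cr_k^{2q}\min\{1,r_k^{-n}/k\}\le Ck^{-2q/n}.$$

Finally, $(M-v_{d,k})1_{\Omega_k}$ is uniformly bounded and tends to zero in $L^1$, so its Newtonian potential tends to zero uniformly. Lemma 2.1 then shows that $f_k^-$, and hence $v_k^-$, tends to zero uniformly. This remains true after rescaling, because $r_k\le1$. Lemma 3.4 now gives a contradiction, which proves (3.15).

*Step 4: conclusion.* Fix one such $k$, set $y_d=-v_{d,k}$, and dilate the domain and the target to match the given $\alpha$ and $\beta$. Since $M-v_k\ge0$, (3.15) implies (3.14). As $y^*$ has zero trace on the lateral boundary of the cone, it has no limit at $0$. Theorem 2.6 gives $u^*\notin L^{n/2}(\Omega)$.

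If $f$ is a global minimizer, the functions $\min\{f,j\}$ are feasible and, by Lemma 2.1, bounded. Their states are uniformly bounded and lie in $C_0(\Omega)$, and their costs tend to $I(f)$ by dominated convergence. Both restricted problems therefore have the same infimum as $(\mathcal P)$. A minimizer of either would be a global minimizer of $(\mathcal P)$ with a continuous state, contradicting (3.14). □

**Remark 3.6.** For $q=2$, the example does not rely on a loss of $H^2$ regularity at the vertex. The argument for (3.10) gives $\||x|^{-2}Gg\|_{L^2}\le C\|g\|_{L^2}$ for $n\ge5$. Summing the local $H^2$ estimates over dyadic shells shows that $G$ maps $L^2(\Omega)$ onto $H^2(\Omega)\cap H_0^1(\Omega)$, the state space of [7]. The singularity is caused by the factor $(1+y)^{-2}$. Without it, $a$ is constant, the term $VP$ disappears from (2.1), and Lemmas 2.1 and 2.2 yield bounded optimal controls in every dimension.

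## 4 CONCLUSION

For bounded targets and domains satisfying (1.1), the optimality system of the state-constrained MEMS problem needs neither an upper bound on the dimension nor an invertible linearization. Continuity of optimal states up to the boundary holds if $n\le2q$ or $M<1/3$, and Theorem 3.5 shows that neither threshold can be raised in this class of domains. In the examples, the membrane stays close to the constraint on average at every small scale around a clamped boundary point, although the target vanishes there. We have not decided the borderline case $M=1/3$, nor whether such singularities can occur on smooth or convex domains.
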